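# Maximal Answers under Temporal Constraints in Annotated RDF: Undecidability and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann, Lopes, Polleres and Straccia exclude constraints on annotations from their query language AnQL, because maximal answers need not exist. We determine when constraints can be admitted and such answers found whenever there are any. We consider conjunctive queries over their temporal domain (finite unions of closed rational intervals, point intervals included), with answers that are maximal in the componentwise order. Queries may use union, intersection, inclusion, and any chosen set of built-ins among *length* and their 65 liftings of Allen's relations.

Whether the constraints can be satisfied is PSPACE-complete for every choice. Whether a maximal answer exists is PSPACE-complete, EXPSPACE-complete or undecidable, and we classify all choices. It is undecidable exactly when *length* is combined with one of nine relations. In that case every partial computable function is computed by a fixed conjunctive query on one-triple graphs, although the query never has more than one maximal answer on these graphs.

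## 1 Introduction

Annotated RDF [1] attaches a value to each triple, such as the time during which the triple is valid. A triple that is valid during some period is valid during each part of it. Query answering therefore keeps only the answers whose annotations are maximal.

A built-in predicate on annotations can then play two roles. As a *filter*, it tests annotations that have already been maximised. As a *constraint*, it restricts the annotations over which one maximises. The language AnQL has filters only, and the reason given is that constraints can destroy the existence of maximal values [1, Section 4.3]. This suggests an improvement: admit constraints, return a maximal answer when there is one, and otherwise report that there is none. In the characterisation of answers to conjunctive queries in [1, Proposition 3.3], built-ins already act as constraints.

In this paper we determine how far this improvement can go. We use the temporal domain of [1], with rational time and point intervals, and its built-ins *length* and the lifted Allen relations. Our contributions are the following:

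1. We show that *length* and any one of nine lifted relations make the existence of a maximal answer undecidable. This holds for a fixed conjunctive query, on graphs with one triple, with at most one maximal answer.
2. We classify all other choices among these built-ins. Each gives an EXPSPACE-complete or a PSPACE-complete problem.
3. We show that maximality is the source of the difficulty. With all these built-ins, satisfying the constraints and checking a proposed maximal answer are in PSPACE, and greatest answers are computable.
4. We identify a class of constraints, including *length* and every lifting of *before*, for which the maximal answers form a finite, computable set.

Section 2 recalls the temporal domain and its queries. Section 3 states the classification and the upper bounds. Section 4 presents the two main constructions. The proofs of the upper bounds are in Appendix A.

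### Related Work

Temporal RDF was introduced by Gutierrez et al. [2]. Tappolet and Bernstein [3] query it with Allen's relations [4], applied to the stored intervals. Hurtado and Vaisman [5] and Nikolaou and Koubarakis [6] use constraints to describe incompletely known data. Quantified Allen relations between unions of intervals go back to Ladkin [7] and Morris et al. [8]. To our knowledge, neither the decidability nor the complexity of maximal answers under such constraints has been determined before.

Wolter and Zakharyaschev [9] proved PSPACE-completeness for topological constraints with Boolean region terms over Euclidean spaces; see also Kontchakov et al. [10]. Our PSPACE lower bound is a version of this known phenomenon and is included for completeness.

Duration Calculus is undecidable by an encoding of counter machines (Zhou et al. [11]). Weak monadic second-order logic with cardinalities is undecidable but has a decidable existential fragment (Klaedtke and Rueß [12]). Our satisfiability test follows the latter work in combining an automaton with linear arithmetic. Both undecidability results use negation or universal quantification, which our queries lack.

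We recover a universal quantifier from maximality, in the spirit of the saturation technique of Eiter and Gottlob [13]. Our EXPSPACE lower bound guesses an error in an encoded computation, an idea due to Meyer and Stockmeyer [14].

## 2 Preliminaries – Temporal Annotations and Queries

### 2.1 The temporal domain

*Time points* are the elements of $\mathbb Q\cup\{-\infty,+\infty\}$. An *interval* is a set $x=[x^-,x^+]$ with $x^-\le x^+$. It is *proper* if $x^-<x^+$.

A *term* is a finite set of pairwise disjoint intervals, which we identify with its union. Then $\oplus$ is union, $\otimes$ is intersection, $\preceq$ is inclusion and $\bot$ is the empty term. Tuples of terms are ordered componentwise. If a term $X$ contains neither $-\infty$ nor $+\infty$, we write $|X|$ for its total length.

We often use the fact that an interval is not the union of two disjoint non-empty terms.

### 2.2 Built-in predicates

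Allen's thirteen relations are the following.

| Relation $r(x,y)$ | Condition | Converse |
|---|---|---|
| before | $x^+<y^-$ | after |
| meets | $x^+=y^-$ | metBy |
| overlaps | $x^-<y^-<x^+<y^+$ | overlappedBy |
| starts | $x^-=y^-,\ x^+<y^+$ | startedBy |
| during | $y^-<x^-,\ x^+<y^+$ | contains |
| finishes | $y^-<x^-,\ x^+=y^+$ | finishedBy |
| equals | $x=y$ | equals |

We apply these conditions to point intervals too, as [1] does for *before*.

Each relation has five liftings to non-empty terms [1, Definition 5.1]. With $x$ and $y$ ranging over the intervals of $X$ and $Y$, the atoms $r_{\exists\exists}(X,Y)$, $r_{\exists\forall}(X,Y)$, $r_{\forall\exists}(X,Y)$ and $r_{\forall\forall}(X,Y)$ assert $r(x,y)$ under the prefixes $\exists x\exists y$, $\exists x\forall y$, $\forall x\exists y$ and $\forall x\forall y$. The fifth lifting is $r_{\exists\forall}\cap r_{\forall\exists}$. All five are false if an argument is $\bot$.

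The built-in *length* gives atoms $|X|=|Y|$ and $|X|=c$ with $c$ rational. They are false if a length is undefined. From now on, $\mathcal B$ is any set of built-ins chosen among *length* and the 65 liftings.

### 2.3 Query answering

A *query over* $\mathcal B$ has the form
$$q(\bar x,\bar\Lambda)\leftarrow\exists\bar y\,\exists\bar\Lambda'.\ \varphi ,$$
where $\bar x,\bar y$ are ordinary variables and $\bar\Lambda,\bar\Lambda'$ are annotation variables. The body $\varphi$ is a conjunction of annotated triple patterns, inclusions and atoms from $\mathcal B$. Inclusions and built-ins may be applied to expressions formed from annotation variables and constant terms with $\oplus$ and $\otimes$. Such expressions abbreviate the assignments of [1, Section 3.6]. Queries are *safe*: every annotation variable occurs in a triple pattern.

Let $G$ be a ground annotated graph. In the closure of $G$, each triple $\tau$ has a largest annotation $\lambda_\tau$. It consists of the time points at which $\tau$ follows from the triples valid at that point. These annotations are computable in polynomial time, and their endpoints occur in $G$. Following [1, Proposition 3.3], an annotated triple $\tau:\lambda$ is true if $\lambda\preceq\lambda_\tau$. Ordinary variables range over the RDF terms of $G$.

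**Definition 2.1.** A tuple $(\bar a,\bar\lambda)$ of values for the head of $q$ is a *solution* if some values for $\bar y,\bar\Lambda'$ make $\varphi$ true. A solution with $\bar\lambda\ne\bar\bot$ is

- a *maximal answer* if no solution $(\bar a,\bar\lambda')$ has $\bar\lambda\prec\bar\lambda'$;
- a *greatest answer* if every solution $(\bar a,\bar\lambda')$ has $\bar\lambda'\preceq\bar\lambda$.

The problems $\mathrm{Sol}(\mathcal B)$ and $\mathrm{Max}(\mathcal B)$ take a graph and a query over $\mathcal B$, with numbers in binary. They ask whether there is a solution and a maximal answer, respectively.

**Example 2.1.** In the data of [1], Chad Hurley is a YouTube employee during $[2005,2010]$ and Steve Chen during $[2005,2011]$. Let $\Lambda_1$ and $\Lambda_2$ annotate these two triples in a query.

Under the constraint $\mathsf{before}_{\forall\forall}(\Lambda_1,\Lambda_2)$ there are solutions but no maximal answer, since $\Lambda_2$ can always be extended to the left. Under $\mathsf{meets}_{\forall\forall}(\Lambda_1,\Lambda_2)$, every pair $([2005,s],[s,2011])$ with $2005\le s\le2010$ is a maximal answer, and none is greatest.

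**Remark 2.1.** Both notions occur in [1]. Proposition 3.3 and the semantics of AnQL (Remark 4.3) use maximal answers, whereas the displayed definition of the answer set in Section 3.6 asks for greatest ones. We treat both.

## 3 Queries with Constraints

### 3.1 The classification

**Definition 3.1.** The nine *critical* relations are the liftings $r_{\forall\exists}$ with $r\notin\{\mathsf{before},\mathsf{after},\mathsf{during},\mathsf{equals}\}$.

**Theorem 3.1.** *For every $\mathcal B$, the problem $\mathrm{Sol}(\mathcal B)$ is PSPACE-complete. The problem $\mathrm{Max}(\mathcal B)$ is*

1. *undecidable, and complete for the recursively enumerable sets, if $\mathcal B$ contains length and a critical relation;*
2. *EXPSPACE-complete if $\mathcal B$ contains $\mathsf{meets}_{\forall\exists}$ or $\mathsf{metBy}_{\forall\exists}$, but not length;*
3. *PSPACE-complete in all other cases.*

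The upper bounds follow from Propositions 3.2 and 3.3. The lower bounds follow from Proposition 3.5 and Theorems 4.2 and 4.5.

### 3.2 Upper bounds

The three results of this subsection are proved in Appendix A.

**Proposition 3.2.** *For every $\mathcal B$:*

1. *$\mathrm{Sol}(\mathcal B)$ is in PSPACE, and so is checking whether a given tuple is a maximal answer. Hence $\mathrm{Max}(\mathcal B)$ is recursively enumerable.*
2. *The set of greatest answers is computable.*
3. *If $\mathcal B$ does not contain length, then $\mathrm{Max}(\mathcal B)$ is in EXPSPACE.*

Call an endpoint *new* if it is finite and is not an endpoint of an annotation in $G$ or of a constant in $q$.

**Proposition 3.3.** *Suppose that $\mathcal B$ contains no critical relation, or that it contains none of length, $\mathsf{meets}_{\forall\exists}$ and $\mathsf{metBy}_{\forall\exists}$. Then every maximal answer has $O(|q|)$ new endpoints, and $\mathrm{Max}(\mathcal B)$ is in PSPACE.*

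The finiteness result for filters [1, Proposition 4.4] has the following counterpart for constraints. It covers the $\exists\exists$ liftings, which reproduce the behaviour of [3].

**Corollary 3.4.** *Suppose that every lifted relation in $\mathcal B$ is an $\exists\exists$ lifting or a lifting of before or after; length is allowed. Then maximal answers have no new endpoints. There are finitely many of them, and they can be listed in polynomial space.*

### 3.3 The basic lower bound

In all our lower bounds the graph has a single triple $\tau$, which uses no RDFS vocabulary. Every annotation variable $X$ comes with the pattern $\tau:X$, which we leave implicit.

**Proposition 3.5.** *$\mathrm{Sol}(\emptyset)$ and $\mathrm{Max}(\emptyset)$ are PSPACE-hard.*

*Proof.* The following problem is PSPACE-complete [15]. Given a CNF formula and satisfying assignments $u,v$, can $u$ be turned into $v$ by flipping one variable at a time while the formula stays true? We may assume that no clause is a tautology.

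Take $G=\{\tau:[0,1]\}$ and a variable $X_l$ for each literal $l$. Require:

- $X_l\oplus X_{\neg l}=[0,1]$ for each literal $l$;
- $\bigotimes_{l\in c}X_{\neg l}=\bot$ for each clause $c$;
- $[0,0]\preceq X_l$ if $l$ is true in $u$, and $[1,1]\preceq X_l$ if $l$ is true in $v$.

Given such terms and a point $p\in[0,1]$, let $Q(p)$ be the set of assignments whose true literals $l$ all have $p\in X_l$. This is a non-empty subcube of satisfying assignments. It is constant between consecutive endpoints, and there it is included in the subcubes at both endpoints. Hence $u\in Q(0)$ is connected to $v\in Q(1)$.

Conversely, given a path from $u$ to $v$, cut $[0,1]$ into consecutive proper intervals, one per assignment. Let $X_l$ be the union of the intervals whose assignment makes $l$ true. The clause constraints hold also at the cut points, since neighbouring assignments differ in one variable.

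Finally, let the head be one further variable, constrained to equal $[0,1]$. Then every solution is maximal. ∎

## 4 Computing with Maximal Answers

### 4.1 Definable properties

Fix an interval $J=[2,b]$ with $b>2$ rational. A property is *definable* if it is expressed by a conjunction of atoms with existential variables, provided that the annotation of $\tau$ contains $[0,h]$. Here $h$ is a constant that depends only on the conjunction.

A term is *regular* if all its intervals are proper; in particular, $\bot$ is regular. A *part* of $X$ is a union of some of the intervals of $X$, possibly none.

**Lemma 4.1.** *For $K,X,Y\preceq J$, the following are definable:*

1. *$K$ is a part of $X$, with no built-in;*
2. *$X$ is regular, with any one critical relation;*
3. *$X\otimes Y$ is finite, for regular $X$ and $Y$, with either length or $\mathsf{meets}_{\forall\exists}$.*

*With length, one can also define any homogeneous linear inequality with integer coefficients among the lengths of terms included in $[-1,b]$.*

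*Proof.* (1) Use $K\oplus K'=X$ and $K\otimes K'=\bot$.

(2) Put $X'=X\oplus[b+1,b+2]$ and $J'=[1,b+3]$. Then $X'$ is non-empty and lies in the interior of $J'$. There are three cases.

*The relation $r$ is contains, overlaps, overlappedBy, startedBy or finishedBy.* Use $r_{\forall\exists}(X',Z)$. Each of these relations forces its first argument to be proper. Conversely, if $X$ is regular, choose for each interval of $X'$ a short witness inside it or around one of its endpoints.

*The relation $r$ is meets or metBy.* Use $X'\oplus Z=J'$ and $r_{\forall\exists}(X',Z)$. Suppose that $[s,s]$ is an interval of $X'$. Being closed, $Z$ contains a whole neighbourhood of $s$. So no interval of $Z$ begins or ends at $s$, a contradiction. If $X$ is regular, take for $Z$ the closure of $J'\setminus X'$.

*The relation $r$ is starts or finishes.* Use
$$r_{\forall\exists}(X',X'\oplus Z),\qquad X'\oplus Z\oplus Z'=J',\qquad X'\otimes Z\otimes Z'=\bot .$$
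Consider *starts*; the other case is symmetric. Suppose that $[s,s]$ is an interval of $X'$. The points just to the right of $s$ lie in $Z$, and those just to the left lie in $Z'$. So $s\in X'\otimes Z\otimes Z'$, a contradiction. If $X$ is regular, let $Z$ consist of the intervals $[x^+,x^++\varepsilon]$ for $x$ in $X'$, with $\varepsilon$ small. Let $Z'$ be the closure of $J'\setminus(X'\oplus Z)$.

(3) With *length*, use $|X\otimes Y|=0$. Otherwise use
$$Y\preceq Z,\qquad \mathsf{meets}_{\forall\exists}(X',Z),\qquad \mathsf{meets}_{\forall\exists}(Z,\,X'\oplus[b+3,b+4]).$$
If $X\otimes Y$ is finite, the closure of $J'\setminus X'$ is a suitable $Z$. Conversely, suppose that intervals $x$ of $X'$ and $z$ of $Z$ share more than one point. If $x^+\le z^+$, an interval of $Z$ begins at $x^+\in(z^-,z^+]$, which is impossible. If $z^+<x^+$, an interval of $X'$ begins at $z^+\in(x^-,x^+)$, which is also impossible.

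For the last assertion, write the inequality as $\sum_i|X_i|\ge\sum_j|Y_j|$, repeating terms as needed. Assign to the summands pairwise disjoint constant intervals of length $b+1$ in $[0,h]$. Inside these, require terms with $|X_i^*|=|X_i|$ and $|Y_j^*|=|Y_j|$. Then require $Z\preceq\bigoplus_iX_i^*$ and $|Z|=|\bigoplus_jY_j^*|$. ∎

A *colouring* is a finite family $C=(C_\gamma)$ of regular terms with union $J$ and pairwise finite intersections. Its intervals cut $J$ into consecutive *cells*, each with one colour $\gamma$.

Distinct colourings are incomparable:
$$C\preceq C'\ \Longrightarrow\ C=C' .\tag{1}$$
Indeed, the lengths in both families add up to $|J|$, so $|C_\gamma|=|C'_\gamma|$ for every $\gamma$. A regular term has no strictly smaller term of the same length.

### 4.2 Simulating counter machines

**Theorem 4.2.** *Fix a critical relation, and let $f$ be a partial computable function on the positive integers. There are an integer $h$ and a query $q$, over this relation and length, such that on every graph*
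$$G_n=\{\tau:[-1/n,\,h]\}\qquad(n\ge1)$$
*the query has solutions, and:*

- *if $f(n)$ is undefined, $q$ has no maximal answer;*
- *if $f(n)$ is defined, $q$ has exactly one maximal answer, and $f(n)$ is the ratio of the lengths of two designated intervals in it.*

**Intuition.** The head of the query consists of a colouring and one more term $W$. The colouring is meant to spell a computation, with counter values stored as ratios of lengths. The scale is halved at every step, so any finite computation fits into a fixed interval.

A conjunctive query cannot verify all the steps, but it can point at a faulty one. We arrange that a fault lets $W$ range over terms of which none is maximal. If there is no fault, $W$ must be $\bot$. By (1), the maximal answers are then the correct computations.

**The machine.** Every partial computable function is computed by a deterministic counter machine [16]. Take one for $f$, with $k\ge1$ counters, shifted so that they hold positive integers. An instruction either increments a counter and jumps, or it branches on a counter $j$. In the second case it jumps to one instruction if the counter equals 1, and otherwise decrements the counter and jumps to another.

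An increment is one *move*. A branching instruction gives two moves, the first of which *tests* counter $j$. Add a start move $\mu_s$ with no predecessor and a halting move $\mu_h$ with no successor. Neither changes or tests a counter.

Each move $\mu$ has an effect $\Delta(\mu)\in\{-1,0,1\}^k$. We also set $\Delta_0(\mu)=0$. Write $\mu\to\mu'$ if $\mu'$ belongs to the instruction to which $\mu$ jumps. A sequence $\mu_s=\mu_0\to\dots\to\mu_m=\mu_h$ is the halting computation on input $n$ exactly when the vectors
$$c_0=(n,1,\dots,1),\qquad c_{i+1}=c_i+\Delta(\mu_i)\tag{2}$$
are positive and $c_{i,j}=1$ whenever $\mu_i$ tests counter $j$. The output is $c_{m,1}$.

**Formalisation.** Let $J=[2,b]$ have length $4(k+1)$. The colours are a symbol $\#$ and all triples $(\mu,\pi,j)$, where $\mu$ is a move, $\pi\in\mathbb Z_3$ and $0\le j\le k$. Put $\gamma_0=(\mu_s,0,0)$. Define a successor relation on colours by
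$$\begin{aligned}
(\mu,\pi,j)&\to(\mu,\pi,j+1)&&\text{for } j<k,\\
(\mu,\pi,k)&\to(\mu',\pi+1,0)&&\text{for }\mu\to\mu',\\
(\mu_h,\pi,k)&\to\# .
\end{aligned}$$
No two colours are successors of each other.

The head of $q$ is $(C,W)$. Its body has three groups of conditions, all definable by Lemma 4.1. The first group concerns $C$ alone.

- **(C1)** $C$ is a colouring of $J$, with $[2,2]\preceq C_{\gamma_0}$ and $[b,b]\preceq C_\#$.
- **(C2)** $|C_{\mu_s,0,1}|=1$, and $|C_{\mu_s,0,j}|=|C_{\gamma_0}|$ for $j\ge2$.
- **(C3)** $|C_{\mu,\pi,j}|=|C_{\mu,\pi,0}|$ for all $\pi$, whenever $\mu$ tests counter $j$.
- **(C4)** Some $R_0\preceq[-1,0]$ has $|R_0|=|C_{\gamma_0}|$.

On $G_n$, condition (C4) says that $|C_{\gamma_0}|\le1/n$.

The second group points at faults. Define the expressions and linear forms
$$U_\pi=\bigoplus_{\mu\ne\mu_h,\ j}C_{\mu,\pi,j}\ \oplus\bigoplus_{\mu\ne\mu_s,\ j}C_{\mu,\pi+1,j},$$
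$$g_{\pi,j}(K)=\sum_\mu\Big(2\,|K\otimes C_{\mu,\pi+1,j}|-|K\otimes C_{\mu,\pi,j}|-\Delta_j(\mu)\,|K\otimes C_{\mu,\pi,0}|\Big).$$

- **(K1)** For each colour $\gamma$, the term $K_\gamma$ is a part of $C_\gamma$ that is disjoint from $[b,b]\oplus\bigoplus_{\gamma\to\gamma'}C_{\gamma'}$.
- **(K2)** For each $\pi$, each $0\le j\le k$ and each $\sigma\in\{1,-1\}$, the term $K_{\pi,j,\sigma}$ is a part of $U_\pi$.

These terms are chosen independently, and each may be $\bot$. Put
$$\delta=\sum_\gamma|K_\gamma|+\sum_{\pi,j,\sigma}\sigma\, g_{\pi,j}(K_{\pi,j,\sigma}).$$

The third group links $\delta$ to $W$.

- **(W)** $[0,0]\preceq R\preceq[-1,0]$, $\ W\preceq[-1,0]$, $\ W\otimes R=\bot$, and $|R|+\delta\ge|C_{\gamma_0}|$.

Choose $h$ large enough for all the definitions used. Neither $q$ nor $h$ depends on $n$.

Call $C$ *faithful* if it satisfies (C1)–(C4), has $|C_{\gamma_0}|=1/n$, and gives $\delta\le0$ for all choices in (K1) and (K2).

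**Lemma 4.3.** *The maximal answers on $G_n$ are exactly the tuples $(C,\bot)$ with $C$ faithful.*

*Proof.* Put $I=[-1/n,0]$. In every solution, $R$ and $W$ lie in $I$.

Let $C$ be faithful. Taking every $K$ to be $\bot$ and $R=I$ shows that $(C,\bot)$ is a solution. By (1), any solution above it has the same colouring. Its witnesses therefore satisfy $\delta\le0$, so $|R|\ge1/n$. This forces $R=I$ and $W=\bot$. Hence $(C,\bot)$ is maximal, and it is the only solution with colouring $C$.

Now let $(C,W)$ be a solution with $C$ not faithful. If $W\ne\bot$, then $W$ and the witness $R$ are disjoint non-empty terms, so they do not cover $I$. Adding an uncovered point to $W$ gives a larger solution.

If $W=\bot$, choose the terms $K$ so that $|C_{\gamma_0}|-\delta<1/n$. This is possible because $|C_{\gamma_0}|\le1/n$ and $C$ is not faithful. Put $\beta=\max(0,|C_{\gamma_0}|-\delta)$ and $R=[-\beta,0]$. Then $(C,[-1/n,-1/n])$ is a larger solution. ∎

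**Lemma 4.4.** *A faithful colouring exists if and only if the machine halts on $n$. It is then unique.*

*Proof.* The terms $K$ are independent, $\bot$ is always allowed, and $g_{\pi,j}$ is additive over intervals. Hence $\delta\le0$ holds for all choices exactly when:

- **(a)** every cell but the last touches a cell whose colour is a successor of its own;
- **(b)** each $g_{\pi,j}$ vanishes on every interval of $U_\pi$.

Let $C$ be faithful, with cells coloured $\gamma_0,\gamma_1,\dots$ from left to right. The first cell has one neighbour, so (a) gives $\gamma_0\to\gamma_1$. If $\gamma_{i-1}\to\gamma_i$, then $\gamma_i\not\to\gamma_{i-1}$. So (a) gives $\gamma_i\to\gamma_{i+1}$, unless cell $i$ is the last.

The cells thus form blocks numbered $0,\dots,m$, followed by one cell coloured $\#$. Block $i$ has the colours $(\mu_i,\ i\bmod3,\ j)$ for $j=0,\dots,k$, and $\mu_s=\mu_0\to\dots\to\mu_m=\mu_h$. The move $\mu_s$ occurs only in block $0$, and $\mu_h$ only in block $m$.

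It follows that the intervals of $U_\pi$ are the unions of blocks $i$ and $i+1$, for $i<m$ with $i\equiv\pi\pmod 3$. Let $\ell_{i,j}$ be the length of cell $j$ in block $i$. Then (b) says that
$$2\ell_{i+1,j}=\ell_{i,j}+\Delta_j(\mu_i)\,\ell_{i,0}\qquad(i<m,\ 0\le j\le k).\tag{3}$$

Since $\ell_{0,0}=1/n$, we get $\ell_{i,0}=2^{-i}/n$. By (C2) and (3), the ratios $c_{i,j}=\ell_{i,j}/\ell_{i,0}$ satisfy (2). They are therefore integers, and they are positive because cells are proper.

If $\mu$ tests counter $j$, then (C3) says that $\sum_i(c_{i,j}-1)\,\ell_{i,0}=0$, where the sum is over the blocks with $\mu_i=\mu$ and $i\equiv\pi$. No summand is negative, so each of these $c_{i,j}$ equals 1. Thus $\mu_0,\dots,\mu_m$ is the halting computation. It determines every colour and every length.

Conversely, suppose that the machine halts. Lay out its blocks from the point $2$ onwards, with $\ell_{i,0}=2^{-i}/n$ and $\ell_{i,j}=c_{i,j}\,2^{-i}/n$. Since $c_{i,j}\le n+i$, their total length is less than
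$$(k+1)\sum_{i\ge0}(1+i)\,2^{-i}=4(k+1)=|J| .$$
Colour the rest of $J$ with $\#$. Then (C1)–(C4), (a) and (3) hold, so the colouring is faithful. ∎

*Proof of Theorem 4.2.* The two lemmas give the number of maximal answers, and $f(n)=\ell_{m,1}/\ell_{m,0}$. A solution always exists: take block $0$ followed by a cell coloured $\#$, let $W$ and every $K$ be $\bot$, and let $R=[-1/n,0]$. ∎

Choosing $f$ with a domain that is complete for the recursively enumerable sets gives the lower bound in Theorem 3.1(1).

### 4.3 Queries without length

**Theorem 4.5.** *$\mathrm{Max}(\{\mathsf{meets}_{\forall\exists}\})$ and $\mathrm{Max}(\{\mathsf{metBy}_{\forall\exists}\})$ are EXPSPACE-hard, each on a fixed one-triple graph.*

*Proof.* Reversing time exchanges the two problems, so we treat the first. We reduce from exponential corridor tiling, which is EXPSPACE-complete [17]. An instance consists of a finite set $T$ of tiles, relations $H,V\subseteq T^2$, an initial and a final tile, and a number $w\ge2$ in unary. It asks for a sequence $t_0,t_1,\dots$ from the initial to the final tile such that:

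- its length is a positive multiple of $2^w$;
- $(t_i,t_{i+1})\in H$ unless $2^w$ divides $i+1$;
- $(t_i,t_{i+2^w})\in V$ whenever both tiles exist.

*Cells.* Take $G=\{\tau:[0,7]\}$ and $J=[2,3]$. By Lemma 4.1 we can require that $C_0,\dots,C_3$ is a colouring of $J$. Add
$$[2,2]\preceq C_0,\qquad\mathsf{meets}_{\forall\exists}(C_j,C_{j+1})\ \ (j\le2),\qquad\mathsf{meets}_{\forall\exists}(C_3,C_0\oplus[3,4]).$$
These conditions say exactly that the sequence of colours is a positive power of $0123$. From now on, colours are read modulo 4.

*Labels.* We label the cells with bit vectors. For colour $j$ and bit $p$, take variables with $P_{j,p}\oplus N_{j,p}=C_j$ and $P_{j,p}\otimes N_{j,p}=\bot$. They collect the cells of colour $j$ in which bit $p$ is 1 and 0, respectively.

Let $\theta$ be a Boolean formula about two labels, in negation normal form. Form an expression $\theta[j,j+1]$ by replacing its literals with the corresponding variables for colours $j$ and $j+1$, and $\wedge,\vee$ with $\otimes,\oplus$. The points of $C_j\otimes C_{j+1}$ are the boundaries between a cell of colour $j$ and the next cell. So the four inclusions
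$$C_j\otimes C_{j+1}\preceq\theta[j,j+1]$$
say that all consecutive labels satisfy $\theta$. Formulae about one label are translated in the same way. They can be imposed on all cells, or on the first or last cell by means of the points $2$ and $3$.

A label encodes a tile $t$, a column $c<2^w$, and a memory that is either empty or a pair $(t^*,c^*)$. Formulae of polynomial size impose the following.

- The first label has the initial tile, column $0$ and empty memory.
- The last label has the final tile and column $2^w-1$.
- If a label with $(t,c)$ is followed by one with $(t',c')$, then $c'=c+1\bmod 2^w$, and $(t,t')\in H$ unless $c'=0$.
- The memory of the second label is empty, or is $(t,c)$, or copies the memory $(t^*,c^*)$ of the first. Copying is allowed only if $c^*\ne c$.

Call a cell *faulty* if its memory $(t^*,c^*)$ has $c^*=c$ and $(t^*,t)\notin V$. A memory can be kept for up to $2^w$ cells after its origin, and no longer. So a sequence of tiles admits a labelling with a faulty cell exactly when it violates the vertical condition. The memories may also all be left empty.

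*The head.* Require $W$ to be included in the union of the faulty cells, which is an expression as above, and to be disjoint from every $C_j\otimes C_{j+1}$. The head consists of $W$ and the variables $P_{j,p},N_{j,p}$ for the bits that encode the tile. We use at least one such bit. By (1), comparable solutions then have the same cells and the same tiles.

If the tiles of a solution satisfy the vertical condition, then $W=\bot$ is forced, and the solution is maximal. Suppose that they violate it. If $W=\bot$, choose memories that expose a faulty cell, and put an interior point of that cell into $W$. If $W\ne\bot$, the witnessing labelling has a faulty cell. The closed set $W$ misses an endpoint of this cell, so a nearby interior point can be added to $W$. In both cases the solution is not maximal.

Hence a maximal answer exists exactly when a tiling does. ∎

### 4.4 Discussion

1. Our results concern constraints, and they leave the filter semantics of AnQL intact. They show that the maximal answers described by [1, Proposition 3.3] cannot in general be obtained by SQL queries over the closure, or by any other terminating procedure.

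2. The lower bounds do not depend on admitting $\bot$ as a value, which AnQL forbids. Extend the annotation of $\tau$ to a point $p$ beyond the time used. Confine all variables to the time used together with $p$, and add $p$ to every variable and constant. Remove it by an intersection from the arguments of lifted relations, which are non-empty in any case. Lengths and maximality are unaffected.

3. Theorem 4.2 needs only comparisons of lengths with constants. Let $c$ bound all the lengths involved. Then $|X|=|Y|$ holds exactly when some $Z$, confined to a separate interval of length $c$, satisfies $|X\oplus Z|=|Y\oplus Z|=c$.

4. The lower bounds also hold if Allen's relations are restricted to proper intervals, since our witnesses for these relations can be taken proper. The boundary drawn in Theorem 3.1 does depend on the convention of Section 2.2.

## 5 Conclusion

We have classified conjunctive queries with constraints over the rational temporal domain of Annotated RDF, for every choice among *length* and the lifted Allen relations. Satisfying the constraints is always PSPACE-complete. The existence of a maximal answer is decidable unless *length* is combined with a critical relation, in which case fixed queries simulate arbitrary computations. For these built-ins, this settles how far the restriction to filters in [1] can be relaxed. Discrete time, the built-in *maxlength* and aggregates are outside the classification.

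## Appendix A. Proofs of the Upper Bounds

### A.1 Systems and words

Fix the values of the ordinary variables. Each triple pattern then becomes an inclusion in a constant $\lambda_\tau$. After naming every subexpression by a variable, the body becomes a *system*: a conjunction of atoms
$$X=\lambda,\quad X=Y\oplus Z,\quad X=Y\otimes Z,\quad X\preceq Y,$$
with $\lambda$ constant, together with lifted relations and length atoms applied to variables. We also allow strict inclusions $\bar X\prec\bar Y$ of tuples.

Consider the statements "$(\bar a,\bar\lambda)$ is a solution" and "$(\bar a,\bar\lambda)$ lies strictly below a solution". Each says that, for some value of $\bar y$, a system of polynomial size is satisfiable.

Let $E$ consist of $-\infty$, $0$, $+\infty$ and the endpoints of all annotations in $G$ and all constants. The *pieces* of a finite set $F\supseteq E$ are its points and the open intervals between consecutive points.

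Given a valuation whose endpoints lie in $F$, write one letter for each piece of $F$, from left to right. The letter records whether the piece is a point or open, which piece of $E$ contains it, and which variables contain it. The resulting word is *well formed*:

- point letters and open letters alternate;
- the pieces of $E$ all occur, in order, with each point of $E$ occurring once and as a point letter;
- the variables of an open letter also belong to both neighbouring letters.

Conversely, take a well-formed word and place its point letters in increasing order within their pieces of $E$. Every such placement gives a valuation with that word.

Apart from length atoms, the truth of an atom depends only on the word. The atoms displayed above are checked letter by letter, and a strict inclusion needs one more bit. A lifted relation is a first-order property of the word, since the intervals of $X$ are the maximal factors whose letters contain $X$. It is therefore recognised by a fixed finite automaton that inspects only its two arguments [18].

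Take the product of these automata. Let it also check that the word is well formed and that the variables in length atoms avoid $\pm\infty$. Its letters and states have polynomial size, and its transitions can be checked in polynomial time. Call the words it recognises *accepted*.

To handle lengths, introduce one coordinate for each variable in a length atom and one for each bounded open piece of $E$. Let $d$ be the number of coordinates. Each open letter has a vector in $\{0,1\}^d$, which says which of these sets contain its piece. The first and last open letters have vector zero.

Let $A\subseteq\mathbb Q^d$ be the affine subspace defined by the length atoms and by the actual lengths of the bounded pieces of $E$. For a finite set $S$ of vectors, let $\mathrm{pos}(S)$ be the set of its combinations with all coefficients strictly positive. Call $S$ *admissible* if $|S|\le2d$ and some accepted word has a set of vectors $S^*$ with
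$$S\subseteq S^*\subseteq\mathrm{span}(S).$$

**Lemma A.1.** *A system is satisfiable if and only if $\mathrm{pos}(S)\cap A\ne\emptyset$ for some admissible $S$. This can be decided in PSPACE.*

*Proof.* Consider an accepted word with set of vectors $S^*$. It has a placement satisfying the length atoms exactly when $\mathrm{pos}(S^*)$ meets $A$. In one direction, the lengths of the bounded open pieces supply the coefficients; the coefficient of the zero vector is irrelevant. In the other direction, divide each coefficient among the occurrences of its vector, and use the shares as lengths. The equations of $A$ ensure that each bounded piece of $E$ is filled exactly.

It remains to pass between $S^*$ and $S$, which is a form of Steinitz's theorem. Let $p\in\mathrm{pos}(S^*)$, and choose a basis $S_0\subseteq S^*$ of the span. By Carathéodory's theorem, the contribution of $S^*\setminus S_0$ to $p$ is a positive combination of at most $d$ of these vectors. Adding them to $S_0$ gives an admissible $S$ with $p\in\mathrm{pos}(S)$.

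Conversely, let $S\subseteq S^*\subseteq\mathrm{span}(S)$ and $p\in\mathrm{pos}(S)$. Put $u=\sum_{v\in S^*\setminus S}v$. Then $p-\varepsilon u\in\mathrm{pos}(S)$ for small $\varepsilon>0$, so $p\in\mathrm{pos}(S^*)$.

To decide satisfiability, guess $S$ and solve the linear programme. Then guess an accepted word letter by letter. Check that all its vectors lie in $\mathrm{span}(S)$ and that every member of $S$ occurs. This uses polynomial space, and Savitch's theorem removes the nondeterminism. ∎

**Remark A.1.** Suppose that $N$ points of $E$ are parameters $s\in\mathbb Q^N$. Let them range over the open polyhedron $\Omega$ in which the order of $E$ is unchanged. Admissibility does not depend on $s$, and the equations of $A$ are linear in $s$. Within $\Omega$, the system is therefore satisfiable precisely on the union, over admissible $S$, of the projections to $s$ of the sets
$$\Big\{(s,\alpha):\ \alpha>0,\ \ \textstyle\sum_{v\in S}\alpha_v v\in A(s)\Big\}.\tag{4}$$
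Each set (4) has a linear description of polynomial size.

### A.2 Proof of Proposition 3.2

(1) Apply Lemma A.1 to each value of the ordinary variables. To check a maximal answer, verify that its annotations are not all $\bot$, that it is a solution, and that it does not lie strictly below a solution.

(2) Fix $\bar a$. Let $M_j$ be the union of the $j$-th annotations of all solutions with ordinary values $\bar a$. A point $s$ lies in $M_j$ exactly when one of the systems remains satisfiable after adding $[s,s]\preceq\Lambda_j$.

Test the points of $E$ directly, and apply Remark A.1 with $N=1$ in each open piece of $E$. This computes $M_j$ as a finite union of points and open intervals. A greatest answer for $\bar a$ exists exactly when every $M_j$ is a term, not all are $\bot$, and $(\bar a,\bar M)$ is a solution. In that case it is $(\bar a,\bar M)$.

(3) Fix $\bar a$. The *reduced word* of a tuple $\bar\lambda$ is its word when $F$ consists of $E$ and the endpoints of $\bar\lambda$. It is obtained from the word of any valuation extending $\bar\lambda$ in two steps. First erase the other variables. Then delete each point letter outside $E$ that has the same variables as both its neighbours, and merge these neighbours.

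Without *length*, whether $\bar\lambda$ is a solution depends only on its reduced word, because the deleted points can be reinserted by density. The same holds for lying strictly below a solution.

Let $L_1$ be the set of reduced words of solutions other than $\bar\bot$. Let $L_2$ be the set of reduced words of tuples strictly below a solution. Each is recognised by a nondeterministic automaton with states of polynomial size. This automaton guesses $\bar y$, the erased variables and the deleted letters, and simulates the automaton of Section A.1.

A maximal answer for $\bar a$ exists exactly when $L_1\not\subseteq L_2$. Guessing a word while performing the subset construction for $L_2$ decides this in exponential space. ∎

### A.3 Proof of Proposition 3.3 and Corollary 3.4

We use the following observation, which is read off the table in Section 2.2.

**(∗)** *Let $r\notin\{\mathsf{before},\mathsf{after},\mathsf{during}\}$ and fix $y$. Then all intervals $x$ with $r(x,y)$ contain one and the same endpoint of $y$. In particular, no two of them are disjoint.*

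By taking converses, the same holds for the second argument when $r\notin\{\mathsf{before},\mathsf{after},\mathsf{contains}\}$.

Take a maximal answer, together with a system and a satisfying valuation that witness it. Call a point *pinned* if it is an endpoint of a variable whose value is a single interval. For each atom $\mathsf{meets}_{\exists\exists}$ or $\mathsf{metBy}_{\exists\exists}$, also pin the meeting point of one witnessing pair. There are $O(|q|)$ pinned points.

Suppose that a head variable $\Lambda$ has a new endpoint $t$ that is not pinned. We construct a larger solution, which is a contradiction.

**Case 1: $\mathcal B$ contains no critical relation.** Choose $s\notin\Lambda$ so close to $t$ that $t$ is the only endpoint between them, $s$ included. Add $s$ to every variable that contains $t$.

Now $s$ lies in exactly the variables and constants that contain $t$. So the atoms with constants, $\oplus$, $\otimes$ and $\preceq$ remain true. Lengths do not change. A variable that changes keeps its old intervals and gains $[s,s]$. It has $t$ as an endpoint, so it had at least two intervals.

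The choice of $s$ also gives the following, together with its converse form.

**(∗∗)** *If $r\in\{\mathsf{before},\mathsf{after},\mathsf{during}\}$ and $r(x,y)$ holds for old intervals with $t\in x$, then $r([s,s],y)$.*

We check each lifted atom with arguments $X,Y$.

- **$\exists\exists$.** The old witnesses remain.
- **$\exists\forall$.** If $Y$ changes, then (∗) shows that $r$ is *before*, *after* or *contains*. By (∗∗), the old witness is also related to $[s,s]$.
- **$\forall\forall$.** A pair of an old interval and $[s,s]$ is handled in the same way, on either side. If both arguments changed, then $r$ would be *before* or *after* by (∗). But $t$ would lie in both $X$ and $Y$, which is impossible.
- **$\forall\exists$.** For *before*, *after* and *during*, use (∗∗). For *equals*, the interval of $X$ containing $t$ is also an interval of $Y$. So if $X$ gains $[s,s]$, then $Y$ does too.
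- **$\exists\forall\wedge\forall\exists$.** The first conjunct is handled above. For the second, suppose that $X$ changes. Some interval $x_0$ of $X$ is related to every old interval of $Y$, and a second old interval of $X$ is related to one of them. By (∗), $r$ is *before*, *after* or *during*, so (∗∗) applies.

The system is still satisfied, and $\Lambda$ has grown.

**Case 2: $\mathcal B$ contains none of length, $\mathsf{meets}_{\forall\exists}$ and $\mathsf{metBy}_{\forall\exists}$.** Add $[t-\varepsilon,t+\varepsilon]$ to every variable that contains $t$, where this interval contains no other endpoint. The atoms with constants, $\oplus$, $\otimes$ and $\preceq$ remain true as before.

Left endpoints at $t$ move to $t-\varepsilon$, and right endpoints at $t$ move to $t+\varepsilon$. All strict inequalities between endpoints survive. So do all equalities, except those between a left and a right endpoint at $t$. Only *meets* and *metBy* use such equalities.

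Their $\exists\exists$ atoms have pinned witnesses. In their other permitted liftings, the second argument is a single interval by (∗), so the meeting point is pinned as well. No atom therefore needs a meeting at $t$. The system is still satisfied, and $\Lambda$ has grown.

This proves the bound on new endpoints.

**Small coordinates.** Let $(\bar a,\bar\lambda)$ be a maximal answer, and let $s^*\in\mathbb Q^N$ list its endpoints outside $E$. Then $N=O(|q|)$. Moving these endpoints within the polyhedron $\Omega$ of Remark A.1 gives tuples $\bar\lambda(s)$.

Consider the set of $s$ for which $\bar\lambda(s)$ is a solution, and the set for which it lies strictly below a solution. Within $\Omega$, both are finite unions of projections of sets (4).

We use the following fact [19, Theorem 10.2]. A rational polyhedron in dimension $D$ that is defined by inequalities of size at most $\phi$ each is generated by points and rays of size at most $4D^2\phi$ each, and conversely.

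A non-empty set (4) is the relative interior of the polyhedron obtained by allowing $\alpha\ge0$. Its projection is the relative interior of the projected polyhedron. Projecting the generators shows that the latter is defined by inequalities of polynomial size.

Choose a polynomial bound $\phi$ for all these inequalities and for those defining $\Omega$. Let $P$ be the set of points at which every affine function of size at most $\phi$ has the same sign as at $s^*$. Then $P\subseteq\Omega$, and each of the projections either contains $P$ or is disjoint from it. Hence $(\bar a,\bar\lambda(s))$ is a maximal answer for every rational $s\in P$.

The set $P$ is the relative interior of a polyhedron with generators of polynomial size. Among its generating points and the sums of a generating point and a ray, take a maximal affinely independent family. This family has at most $N+1$ members, and its barycentre is a point of $P$ of polynomial size.

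So if a maximal answer exists, there is one of polynomial size. It can be guessed and checked in PSPACE by Proposition 3.2(1). This proves Proposition 3.3.

**Proof of the corollary.** Under the hypothesis of Corollary 3.4, Case 1 never needs (∗). It therefore applies to every new endpoint, pinned or not, and maximal answers have no new endpoints. This leaves finitely many candidates, each of polynomial size. They can be enumerated and checked in polynomial space. ∎
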